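\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\up}{\overline{\theta}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf\Large Sharp Bounds on Mediator-Attributable Disparities\\ under Feedback among Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-specific decompositions of a group disparity assume that the mediators can be placed in a causal order. Income, insurance, behavior and health act on one another, so often no order is correct. This study determines what cross-sectional data reveal about the components once the order is abandoned. The model is a nonparametric system of structural equations with arbitrary cycles, independent shocks, unique equilibria, and countably many attainable mediator values for each person. For any number of mediators, we bound every linear contrast of mechanism shifts by the values of two convex programs. For continuously distributed mediators, under a regularity condition and a dependence condition, the bounds are sharp: every value strictly between them is generated by a system that reproduces the data exactly.

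The bounds use no instruments, sign restrictions or sensitivity parameters, yet they can determine the sign of a component and rank the mediators. For two mediators we obtain their first-order form explicitly. It shows that all orderings can agree exactly on a positive contribution when the true contribution is negative. The same programs yield finite-sample confidence bounds.
\end{abstract}

\section{Introduction}

Policy aimed at a health disparity needs to know which modifiable factors sustain it. A common approach treats group membership as an index of social position and studies interventions on mediators \cite{VR,JV}. Ou et al.\ \cite{Ou} apply this approach to U.S.\ healthcare expenditures. They order four mediators: socioeconomic status, insurance, health behaviors and health status. They then give the disadvantaged group the advantaged group's conditional law of one mediator given its predecessors, and record the change in the mean outcome. Their components belong to the family of path-specific contrasts for ordered mediators \cite{Daniel,Zhou}, which is also used to attribute distribution changes in machine learning \cite{QM}.

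All of these quantities are defined through the order. But economic position affects health, and health affects earnings \cite{Smith}. Ou et al.\ acknowledge that such feedback is probably present and that their framework cannot express it. As a check, they repeat the analysis under a second order. Two questions remain. If the mediators act on each other, does a cross-section say anything about the contribution of each one? And does agreement among orderings offer any protection?

Existing methods answer related questions. Interventional effects \cite{VD} need no order, but they assign the other mediators from fixed distributions and do not let them respond to the one being shifted. Longitudinal path-specific effects \cite{OuLong} unroll feedback in time and require repeated measurements in a known sequence. Nonparametric bounds such as \cite{Gabriel,RA} relax unconfoundedness and keep acyclicity. Chain graphs describe a special form of feedback in which each mechanism is a full conditional distribution \cite{LR}, and they support a symmetric mediation formula under restrictions on the observed law \cite{Shpitser}. For linear simultaneous equations, classical bounds follow from sign restrictions \cite{Leamer}. The general theory of cyclic structural models \cite{Bongers} makes the interventions of interest well defined. To our knowledge, their identified set has not been found in a nonparametric model with feedback.

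Our starting point is the known fact that a finite system with independent shocks and a unique solution obeys the usual product formula, even when it has cycles \cite{PD,FGV}. The factors are no longer conditional distributions of the data, and they are not identified. We show that the constraints on them are convex on the logarithmic scale. The main work is the converse, which shows that the model imposes no further constraint on the range of a contrast.

This study has three parts. First, we reduce the identification problem to convex programming and prove that the resulting bounds are sharp, for any number of mediators and any linear contrast (Theorem~\ref{thm:main}). Second, we derive confidence bounds and finite approximations from the same programs (Theorem~\ref{thm:inference}). Third, we show when the bounds are narrow and quantify what a comparison of orderings misses (Corollary~\ref{cor:width} and Theorem~\ref{thm:local}).

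Section~\ref{sec:model} describes the data and the model. Section~\ref{sec:method} defines the components and gives the bounds and their estimation. Section~\ref{sec:compare} compares them with ordered decompositions. Limitations are discussed in Section~\ref{sec:discussion}, and Section~\ref{sec:conclusion} summarizes. All proofs are in the supplementary materials.

\section{Observed data and model description}\label{sec:model}

The data consist of covariates $X$, a group indicator $R$, mediators $M=(M_1,\dots,M_K)$ with $K\ge2$, and an outcome $Y$. The disadvantaged group is $R=0$. We work within one stratum of $X$ and suppress it. Bounds for covariate-standardized components follow by averaging over strata. They remain sharp when $X$ has finitely many values, since the model does not link different strata.

Mediator $k$, which may be multivariate, takes values in a Polish space $\cM_k$ carrying a $\sigma$-finite measure $\nu_k$ of full support. For $T\subseteq[K]=\{1,\dots,K\}$, write $-T$ for the complement, $\nu_T=\bigotimes_{k\in T}\nu_k$, and $\nu=\nu_{[K]}$. The law $P_r$ of $M$ in group $r$ has a density $p_r>0$. Its marginal and conditional densities are distinguished by their arguments. In group $r$, the data solve
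\begin{equation}\label{eq:sem}
M_k=f_k(M_{-k},U_k^r),\quad k\in[K],\qquad Y=f_Y(M,U_Y^r).
\end{equation}
The functions are measurable and the shocks take values in arbitrary standard Borel spaces. A shock may contain the group label, so the two groups can have unrelated mechanisms. We take $\mu_r(m)=\E f_Y(m,U_Y^r)$ to be bounded and continuous, and assume:
\begin{itemize}
\item[(A1)] \emph{Independent shocks.} For each $r$, the variables $U_1^r,\dots,U_K^r,U_Y^r$ are independent.
\item[(A2)] \emph{Unique equilibria.} Fix a nonempty $T$, a value $m_{-T}$, and $\rr\in\{0,1\}^K$. If the shocks $U_k^{r_k}$ are drawn independently, the equations $m_k=f_k(m_{-k},U_k^{r_k})$, $k\in T$, almost surely have exactly one solution $m_T$.
\item[(A3)] \emph{Countable options.} There are measurable maps $\xi_{k,n}$ such that $f_k(m_{-k},u)\in\{\xi_{k,1}(u),\xi_{k,2}(u),\dots\}$ for all $m_{-k}$ and $u$.
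\end{itemize}
We call a system satisfying (A1)--(A3) a \emph{feedback model}.

Assumption (A1) excludes unmeasured confounding, and it identifies $\mu_r$ as the continuous version of $\E[Y\mid M=m,R=r]$. Assumption (A2) is a slightly weaker form of the property that defines simple structural causal models \cite{Bongers}. Under (A3), each person has a countable list of possible jobs, plans or health states, and the other mediators determine which one is taken. The lists vary across people, so the mediators can be continuously distributed.

Assumption (A3) is automatic for discrete mediators. Every ordered model with bounded conditional densities also has a representation that satisfies it (Appendix~\ref{app:valid}). The same is true when the coordinates of different mediators are interleaved in an unknown sequence. For example, if education affects health and health affects income, then socioeconomic status and health form a cycle.

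\section{Disparity definition, sharp bounds, and estimation}\label{sec:method}

\subsection{Definition and interpretation of components under feedback}

\begin{definition}
For a \emph{regime} $\rr\in\{0,1\}^K$, let $Q_\rr$ be the law of the solution of $m_k=f_k(m_{-k},U_k^{r_k})$, $k\in[K]$, with independent shocks. Put $\gamma(r_0,\rr)=\int\mu_{r_0}\,dQ_\rr$. The \emph{disparity attributable to mediator $k$} is
\[
\rho_k=\gamma(0,\mathbf 1_k)-\gamma(0,\mathbf 0),
\]
where $\mathbf 1_k$ is the $k$th unit vector.
\end{definition}

Thus $\rho_k$ is the change in the disadvantaged group's mean outcome when the mechanism of $M_k$ is drawn from the advantaged group and all mediators settle to their new equilibrium. No intervention on group membership is involved. If $f_k$ depends only on $m_1,\dots,m_{k-1}$, then $Q_\rr$ has density $\prod_kp_{r_k}(m_k\mid m_1,\dots,m_{k-1})$, and $\rho_k$ is the component $\rho_{R\to M_k\leadsto Y}$ of \cite{Ou} within the stratum.

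Only $Q_{\mathbf 0}=P_0$ and $Q_{\mathbf 1}=P_1$ are observed. We call the other regimes \emph{mixed}. For a family $Q=(Q_\rr)$ we study the general contrast
\[
\theta(Q)=\sum_\rr\int h_\rr\,dQ_\rr,
\]
where the $h_\rr$ are identified, bounded and continuous. This covers all linear combinations of the $\gamma(r_0,\rr)$, including $\rho_k$, sequential components, Shapley values, and the differences $\rho_j-\rho_k$ that rank the mediators.

\subsection{Sharp bounds via convex programming}

\begin{definition}
An \emph{admissible factorization} is a collection $a=(a_k^r)$, $k\in[K]$, $r\in\{0,1\}$, of positive measurable functions of $m$ such that, almost everywhere,
\begin{align}
\prod_{k=1}^Ka_k^r&\ \ge\ p_r &&\text{for } r=0,1,\label{eq:C1}\\
\int\prod_{k\in T}a_k^{r_k}(m)\,\nu_T(dm_T)&\ \le\ 1 &&\text{for all }\rr\text{ and all nonempty }T.\label{eq:C2}
\end{align}
Let $\cA$ be the set of these collections, and write $a_\rr=\prod_ka_k^{r_k}$. A family $Q$ of probability measures \emph{dominates} $a$ if $Q_\rr\ge a_\rr\nu$ for every $\rr$. Let $\cD$ be the set of families that dominate some $a\in\cA$.
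\end{definition}

Taking $T=[K]$ shows that \eqref{eq:C1} holds with equality. The inequality form will be useful for estimation. Every ordering of the mediators gives a point of $\cA$. The infimum of $\theta$ over $\cD$ is found by placing the unassigned mass where $h_\rr$ is smallest:
\begin{equation}\label{eq:program}
\lo=\lo(p,h)=\inf_{a\in\cA}\ \sum_\rr\Big\{\inf h_\rr+\int(h_\rr-\inf h_\rr)\,a_\rr\,d\nu\Big\}.
\end{equation}
The supremum is $\up=-\lo(p,-h)$. In the variables $\log a_k^r$, constraint \eqref{eq:C1} is linear, while \eqref{eq:C2} and the objective are nonnegatively weighted integrals of exponentials of linear forms. Hence \eqref{eq:program} is a convex program.

For sharpness we use three conditions on the observed law. Let
\[
c_{jk}^r(m_j,m_k)=\frac{p_r(m_j,m_k)}{p_r(m_j)\,p_r(m_k)}.
\]
Call $j$ and $k$ \emph{linked} if $c_{jk}^0\not\equiv c_{jk}^1$ and neither function becomes identically one when either argument is fixed. In words, the two mediators are dependent at every value, and their dependence is not exactly the same in the two groups.
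\begin{itemize}
\item[(B1)] Each $\cM_k$ is compact, each $\nu_k$ is a probability measure, and $p_0,p_1$ are continuous.
\item[(B2)] The linked pairs form a connected graph on $[K]$.
\item[(B3)] Each $\nu_k$ is atomless. One continuous coordinate per mediator suffices.
\end{itemize}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Every feedback model that generates the data has $Q\in\cD$. In particular, $\lo\le\theta(Q)\le\up$.
\item Under (B1)--(B3), consider the feedback models that exactly reproduce the law of $(M,Y)$ in both groups. Their families $Q$ are dense in $\cD$ for weak convergence. Every value in $(\lo,\up)$ equals $\theta(Q)$ for one of them.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:valid}--\ref{app:sharp}. The theorem describes the joint identified set of all $2^K$ counterfactual laws, up to closure. That closure is convex, although feedback models cannot simply be mixed: a coin that chooses between two systems would be a shock shared by all equations.

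The difficulty lies in part 2. Constraint \eqref{eq:C2} only limits the \emph{expected} number of equilibria. A model needs exactly one equilibrium for almost every person, in every regime and every subsystem, with no shared randomness. We obtain this from a multipartite version of Wilson's block-spreading construction in design theory \cite{Wilson,Blanchard}, which we prove directly.

Smooth feedback generally violates (A3), because a Jacobian enters the density \cite{Spirtes}. The bounds still hold for the familiar case in which advantages reinforce one another.

\begin{proposition}\label{prop:smooth}
Let $\cM_k=\mathbb R$ with Lebesgue measure, and let $f_k=\psi_k(m_{-k})+U_k^r$, where the shocks satisfy (A1) and have densities. Suppose $\psi$ is continuously differentiable and common to both groups, and its Jacobian has nonnegative entries with row sums at most $c<1$. Then $Q\in\cD$.
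\end{proposition}

After rescaling, this includes every linear system with a common nonnegative coefficient matrix of spectral radius below one. Assumption (A3) cannot simply be deleted, however. Let $U_1,U_2$ be independent standard normal. Set $M=(U_1,U_2)$ in group 0, and in group 1 set
\[
M_1=cM_2+\sqrt{1+c^2}\,U_1,\qquad M_2=-cM_1+\sqrt{1+c^2}\,U_2.
\]
Then $P_0=P_1=N(0,I)$, while the mediators have correlation $c/\sqrt{1+2c^2}$ under $Q_{(1,0)}$. Corollary~\ref{cor:width} below shows that this cannot happen in $\cD$ when $c\neq0$.

\subsection{Estimation techniques and confidence bounds}

The form of \eqref{eq:C1} makes the program monotone in its inputs. Let $\lo(\hat p,\hat h)$ denote its value when $p_r$ and $h_\rr$ are replaced by nonnegative functions $\hat p_r$ and bounded functions $\hat h_\rr$. The $\hat p_r$ need not integrate to one.

\begin{theorem}\label{thm:inference}
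Suppose $\hat p_r\le p_r$ and $\hat h_\rr\le h_\rr$ everywhere.
\begin{enumerate}
\item $\lo(\hat p,\hat h)\le\lo$.
\item Under (B1) and (B2), there are $C,\delta>0$, depending only on $(p,h)$, with the following property. If $\hat p_r\ge e^{-\eta}p_r$ and $\hat h_\rr\ge h_\rr-\eta$ for some $\eta\le\delta$, then $\lo\le\lo(\hat p,\hat h)+C\eta$.
\item Under (B1), suppose $\hat p_r>0$ and $\hat h_\rr$ are constant on the cells of a finite product partition, and the cells have positive measure. Then the infimum may be restricted to factors that are constant on those cells.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:inference}. By part 1, simultaneous lower confidence bands for $p_r$ and $h_\rr$ give a lower confidence bound for the whole identified set, at the same level and sample size. No differentiability of $\lo$ is needed. By part 2, its slack is at most of the order of the band width. For finitely valued mediators and a bounded outcome, binomial and Hoeffding bounds make this $O_P(n^{-1/2})$. By part 3, the computation is a finite geometric program \cite{Boyd}.

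\section{Comparison with ordered decompositions}\label{sec:compare}

\subsection{When the bounds are narrow}

Write $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2(\nu)}$, and let $\mathrm{TV}$ denote total variation distance. We measure the dependence between $M_k$ and the other mediators in group $r$ by $\kappa_{k,r}=H\big(p_r,\,p_r(m_k)p_r(m_{-k})\big)$.

\begin{corollary}\label{cor:width}
Let $Q\in\cD$.
\begin{enumerate}
\item For every regime, $\mathrm{TV}(Q_\rr,P_0)\le\sqrt2\,H(p_0,p_1)$.
\item If $\Lambda^{-1}\le p_1/p_0\le\Lambda$, then
\[
\mathrm{TV}\big(Q_{\mathbf 1_k},\ p_1(m_k)p_0(m_{-k})\,\nu\big)\le\sqrt{8\Lambda}\,(\kappa_{k,0}+\kappa_{k,1}).
\]
\end{enumerate}
\end{corollary}

The constants do not depend on $K$. The interval for $\rho_k$ therefore shrinks to a point when the groups become similar. It also shrinks to a point when $M_k$ becomes independent of the remaining mediators, however strongly those act on each other.

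\subsection{What a comparison of orderings misses}

Let $K=2$ and assume (B1). Every $f\in L^2(\nu)$ splits orthogonally into its mean, main effects $f^{(1)}(m_1)$ and $f^{(2)}(m_2)$, and an interaction $f^{(12)}$. Consider the densities $p_r=1+\eps s_r$, where $s_0,s_1$ are continuous with mean zero. Put $s=s_1-s_0$, and hold $\mu_0$ fixed. Up to $O(\eps^2)$, the two orderings give
\[
\rho_1^{1\to2}=\eps\langle s^{(1)},\mu_0^{(1)}\rangle,\qquad
\rho_1^{2\to1}=\eps\langle s^{(1)},\mu_0^{(1)}\rangle+\eps\langle s^{(12)},\mu_0^{(12)}\rangle .
\]

\begin{theorem}\label{thm:local}
Suppose $s_0^{(12)}$, $s_1^{(12)}$ and $s^{(12)}$ are nonzero. As $\eps\downarrow0$, the bounds of Theorem~\ref{thm:main} for $\rho_1$ are
\[
\frac{\rho_1^{1\to2}+\rho_1^{2\to1}}{2}\ \pm\ \frac{\eps}{2}\,\|s^{(12)}\|\,\|\mu_0^{(12)}\|+o(\eps).
\]
\end{theorem}

Both results of this section are proved in Appendix~\ref{app:compare}. To first order, the gap between the orderings is an inner product of two interactions, and the width of the identified interval is the product of their norms. The orderings span the interval only when the interactions are proportional. The result also gives a ranking criterion. If
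\[
\langle s^{(1)},\mu_0^{(1)}\rangle-\langle s^{(2)},\mu_0^{(2)}\rangle>\|s^{(12)}\|\,\|\mu_0^{(12)}\|,
\]
then for small $\eps$ every feedback model has $\rho_1>\rho_2$.

For an example, let $\nu$ be uniform on $[0,1]^2$, put $w=2\pi(m_1-m_2)$, and take
\[
p_0=1+\eps\cos w,\qquad p_1=1+\eps(2\cos w+\cos2\pi m_1),\qquad \mu_0=4\sin w+\cos2\pi m_1 .
\]
Conditions (B1)--(B3) hold for $0<\eps<1/3$. Both orderings give exactly $\rho_1=\eps/2$, so a sensitivity analysis over orderings would report perfect agreement. The sharp bounds are $-\eps/2+o(\eps)$ and $3\eps/2+o(\eps)$, so the sign is not identified.

\section{Discussion}\label{sec:discussion}

Cross-sectional data restrict mediator contributions even when no causal order exists. The orderings are finitely many points of the set $\cA$, and a claim such as ``socioeconomic status contributes most'' should be checked over all of $\cA$. One convex program for each difference $\rho_j-\rho_k$ does this. Partial knowledge of the order can still be used for $\rho_k$, by conditioning on mediators known to be upstream and absorbing those known to be downstream into the outcome equation.

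The results have limitations. \emph{First,} the model excludes shared shocks, multiple equilibria, and smooth feedback beyond Proposition~\ref{prop:smooth}. It also requires the recorded mediators to be the variables that act on each other, so it does not address bias from unrecorded histories \cite{MC}. \emph{Second,} sharpness is proved only under (B1)--(B3). For purely discrete mediators, such as insurance status in \cite{Ou}, the bounds are valid but may be conservative, since uniqueness of equilibrium is especially restrictive for binary variables \cite{Lewbel}. \emph{Third,} the systems built in the proof are artificial. Their equilibria need not be dynamically stable, and their mixed-regime laws may have atoms. We have not determined whether excluding these features narrows the bounds. \emph{Fourth,} the size of a grid grows exponentially with the dimension of the mediators, and we have not reanalyzed the expenditure data.

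\section{Conclusion}\label{sec:conclusion}

Mediator-attributable disparities can be defined and bounded without a causal order. In the feedback model studied here, their sharp bounds for regular continuous data are the values of convex programs built from the two mediator densities and the outcome regression. These bounds can establish signs and rankings. Agreement among orderings, by itself, cannot.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}

Appendix~\ref{app:valid} proves that the bounds are valid. Appendix~\ref{app:realize} constructs feedback models with prescribed laws on a grid, and Appendix~\ref{app:sharp} deduces sharpness. Appendices~\ref{app:inference} and~\ref{app:compare} prove the remaining results.

\section{Proofs}

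\subsection{Identification claims}\label{app:valid}

We first explain how ordered models satisfy (A3). Let $q(m_k\mid z)\le C$ be a conditional density with respect to a probability measure $\nu_k$. Let the shock be an i.i.d.\ sequence $(\zeta_n,\upsilon_n)$ with law $\nu_k\otimes\mathrm{Unif}(0,1)$. Return the first $\zeta_n$ with $C\upsilon_n<q(\zeta_n\mid z)$, or a default point if there is none. This is rejection sampling. For each $z$ the output has density $q(\cdot\mid z)$, and it belongs to a countable list that does not depend on $z$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $\iota_k(m_{-k},u)$ be the least $n$ with $f_k(m_{-k},u)=\xi_{k,n}(u)$. Choose a probability measure $\lambda_k$ with respect to which every $\xi_{k,n}(U_k^r)$ has a density $d_{k,n}^r$. Let $\Pi_{k,n}^r(\cdot\mid m_k)$ be the conditional law of $U_k^r$ given $\xi_{k,n}(U_k^r)=m_k$, and set
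\[
b_k^r(m)=\sum_n d_{k,n}^r(m_k)\ \Pi_{k,n}^r\big(\{u:\iota_k(m_{-k},u)=n\}\mid m_k\big).
\]
Fix $T$, $\rr$ and $m_{-T}$. Solutions of the subsystem in (A2) correspond bijectively to index vectors $(n_k)_{k\in T}$ such that the point $m_k=\xi_{k,n_k}(U_k^{r_k})$, $k\in T$, satisfies $\iota_k(m_{-k},U_k^{r_k})=n_k$ for all $k\in T$. For each index vector, condition on this point and use independence of the shocks. Summing over index vectors shows that the expected number of solutions in a set $B$ is
\[
\int_B\prod_{k\in T}b_k^{r_k}(m)\prod_{k\in T}\lambda_k(dm_k).
\]
By (A2), this is the probability that the unique solution lies in $B$.

Let $w_k\nu_k$ be the absolutely continuous part of $\lambda_k$, and put $a_k^r(m)=b_k^r(m)w_k(m_k)$. The absolutely continuous part of the solution's law then has density $\prod_{k\in T}a_k^{r_k}$. This gives \eqref{eq:C2} and $Q_\rr\ge a_\rr\nu$. In the observed regimes it gives $\prod_ka_k^r=p_r$. The factors are thus positive and finite almost everywhere, and after a change on a null set, $a\in\cA$.
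\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $B(m)$ be the Jacobian of $\psi$, and put $\Delta_T=\det(I-B_{TT})>0$ and $\Delta_\emptyset=1$. Since $\psi$ is a contraction in the maximum norm, $m_T\mapsto m_T-\psi_T(m)$ is a diffeomorphism for each $m_{-T}$. If $\varphi_k^r$ is the density of $U_k^r$, the solution of the subsystem has density $\Delta_T\prod_{k\in T}\varphi_k^{r_k}(m_k-\psi_k)$. Set
\[
a_k^r=\varphi_k^r(m_k-\psi_k)\,\Delta_{[k]}/\Delta_{[k-1]}.
\]
Then $a_\rr$ is the density of $Q_\rr$. For $k\in S$, Cramer's rule gives $\Delta_{S\setminus k}/\Delta_S=\sum_{n\ge0}(B_{SS}^n)_{kk}$, which is nondecreasing in $S$. Hence
\[
\prod_{k\in T}\frac{\Delta_{[k]}}{\Delta_{[k-1]}}\le\prod_{k\in T}\frac{\Delta_{[k]\cap T}}{\Delta_{[k-1]\cap T}}=\Delta_T ,
\]
and \eqref{eq:C2} follows.
\end{proof}

\subsection{Realization claims}\label{app:realize}

The next lemma turns intersections of size at most $N$ into intersections of size at most one. Its idea comes from Wilson's conversion of a design of higher index into one of index one \cite{Wilson}, which Blanchard extended to higher strength \cite{Blanchard}.

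\begin{lemma}\label{lem:spread}
Let $\cS_1,\dots,\cS_K$ be nonempty families of subsets of a finite set $E$, with $|S_1\cap\dots\cap S_K|\le N$ whenever $S_k\in\cS_k$ for all $k$. There are finite sets $G,Z$ with $|Z|=|G|^K/N$, and maps $\chi_{k,S}:E\times Z\to G$ for $S\in\cS_k$, such that each $(\chi_{1,S_1},\dots,\chi_{K,S_K})$ is injective on $(S_1\cap\dots\cap S_K)\times Z$.
\end{lemma}

\begin{proof}
For $k\ge2$, number the members of $\cS_k$ by $\Z_{|\cS_k|}$, and let $\Gamma=\prod_{k\ge2}\Z_{|\cS_k|}$. Let $\langle S_k\rangle\in\Gamma$ have the number of $S_k$ in coordinate $k$ and zeros elsewhere. Let $G$ be the group of functions $\Gamma\to\Z_N$, and put $Z=\{z\in G^K:z_K(0)=0\}$.

Distinct tuples $(S_2,\dots,S_K)$ give distinct points $v=\sum_{k\ge2}\langle S_k\rangle$. We can therefore choose $c_{S_1,e}\in G$, for $S_1\in\cS_1$ and $e\in E$, so that for every tuple the map $e\mapsto c_{S_1,e}(v)$ is injective on $S_1\cap\dots\cap S_K$. Define
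\[
\chi_{1,S_1}(e,z)=z_1+c_{S_1,e},\qquad
\chi_{k,S_k}(e,z)=z_k-z_{k-1}(\,\cdot+\langle S_k\rangle)\quad(k\ge2).
\]
Suppose $(e,z)$ and $(e',z')$ have the same image, with $e,e'\in\bigcap_kS_k$, and put $d=z-z'$. Then $d_1=c_{S_1,e'}-c_{S_1,e}$ and $d_k=d_{k-1}(\cdot+\langle S_k\rangle)$. It follows that $0=d_K(0)=d_1(v)$. Hence $e=e'$, and then $d=0$.
\end{proof}

Now partition each $\cM_k$ into finitely many Borel sets $I_{k,j}$, $j\in\cI_k$, of positive measure. For $i\in\cI=\prod_k\cI_k$, write $I_i=\prod_kI_{k,i_k}$.

\begin{proposition}\label{prop:realize}
Assume (B1) and (B3). Let $\alpha_k^r:\cI\to[0,\infty)$ be rational-valued for $k\ge2$. Suppose that, for all $r$, $i$, $\rr$, nonempty $T$ and $i_{-T}$,
\begin{equation}\label{eq:grid}
\prod_k\alpha_k^r(i)=P_r(I_i),\qquad \sum_{i_T}\prod_{k\in T}\alpha_k^{r_k}(i)\le1 .
\end{equation}
Put $\alpha_\rr=\prod_k\alpha_k^{r_k}$. For any probability vectors $\pi_\rr\ge\alpha_\rr$ on $\cI$, there is a feedback model that reproduces the data and has $Q_\rr(I_i)=\pi_\rr(i)$ for all $\rr$ and $i$. For fixed $\alpha$, these models can be chosen so that $Q$ is affine in $\pi$.
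\end{proposition}

\begin{proof}
\emph{Step 1: random sets.} Take $\cI_k$ disjoint from $\{0,1\}$, and for $j\in\cI_k$ put $\alpha_k^j(i)=\mathbb I(i_k=j)$. This treats holding a mediator fixed as one more mechanism. By \eqref{eq:grid},
\[
\sum_i\prod_k\alpha_k^{v_k}(i)\le1\qquad\text{for all }v_k\in\{0,1\}\cup\cI_k .
\]
Let $\mathcal P$ be the set of $\beta\in[0,1]^{\cI}$ with $\sum_i\beta(i)\prod_{k\ge2}\alpha_k^{v_k}(i)\le1$ for all $v_2,\dots,v_K$. It is a polytope with rational vertices, and it contains every $\alpha_1^v$. Let $\mathcal W_1$ consist of its vertices and the arrays $\alpha_1^j$, $j\in\cI_1$. For $k\ge2$, let $\mathcal W_k$ consist of all the arrays $\alpha_k^v$. All entries are rational and lie in $[0,1]$. Let $D$ be a common denominator, and put $E=\cI\times\Z_D^K$. Let $\cS_k$ consist of the sets
\[
S_k(\beta,s)=\{(i,\tau)\in E:\ (\tau_k-s)\bmod D<D\beta(i)\},\qquad \beta\in\mathcal W_k,\ s\in\Z_D,
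\]
with residues in $\{0,\dots,D-1\}$. One set from each family gives an intersection of size $D^K\sum_i\prod_k\beta_k(i)\le D^K$. Apply Lemma~\ref{lem:spread} with $N=D^K$.

Define the random set $S_k^r=S_k(\beta,s)$ as follows. Take $s$ uniform. For $k\ge2$ take $\beta=\alpha_k^r$. For $k=1$ take $\beta$ to be an independent random vertex of $\mathcal P$ with mean $\alpha_1^r$. In each case,
\begin{equation}\label{eq:inclusion}
\Pr\{(i,\tau)\in S_k^r\}=\alpha_k^r(i).
\end{equation}

\emph{Step 2: a finite system with unique equilibria.} For $S\in\cS_k$ and $g\in G$, let
\[
C_k(S,g)=\{(e,z)\in S\times Z:\ \chi_{k,S}(e,z)=g\}.
\]
Give variable $k$ two kinds of letters, each with an associated subset of $E\times Z$.
\begin{itemize}
\item A \emph{regular} letter is $\omega=(j,g)\in\cI_k\times G$, with $C_k(\omega)=C_k(S,g)$ for $S=\{(i,\tau):i_k=j\}$. This $S$ equals $S_k(\alpha_k^j,0)$, so it belongs to $\cS_k$.
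\item An \emph{auxiliary} letter is $u=(r,S,g)\in\{0,1\}\times\cS_k\times G$, with $C_k(u)=C_k(S,g)$.
\end{itemize}
By Lemma~\ref{lem:spread}, every word $(\omega_1,\dots,\omega_K)$, with letters of either kind, satisfies
\begin{equation}\label{eq:one}
\Big|\bigcap_kC_k(\omega_k)\Big|\le1 .
\end{equation}
Each $b\in E\times Z$ lies in $C_k(\omega)$ for exactly one regular letter, which we call $\ell_k(b)$. By \eqref{eq:one}, the map $\ell=(\ell_1,\dots,\ell_K)$ is injective. Since $|E\times Z|=|\cI||G|^K$, it is a bijection onto the words whose letters are all regular.

The shocks of the finite system are auxiliary letters. Its equations are $\omega_k=F_k(\omega_{-k},u_k)$, where
\[
F_k(\omega_{-k},u_k)=
\begin{cases}
\ell_k(b)&\text{if }C_k(u_k)\cap\bigcap_{j\ne k}C_j(\omega_j)=\{b\},\\
u_k&\text{if this intersection is empty.}
\end{cases}
\]
Fix $T$, $\omega_{-T}$ and $u_T$, and let $J=\bigcap_{k\in T}C_k(u_k)\cap\bigcap_{j\notin T}C_j(\omega_j)$. If $J=\{b\}$, then $\omega_T=\ell_T(b)$ solves the equations indexed by $T$. If $J$ is empty, then $\omega_T=u_T$ solves them.

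There is no other solution. Indeed, a solution with no regular letter equals $u_T$ and forces $J=\emptyset$. Suppose instead that a solution has a regular letter $\omega_k=\ell_k(b)$, $k\in T$, produced by the point $b$. By \eqref{eq:one}, $b$ is the only point common to all $C_l(\omega_l)$, $l\in[K]$. No $j\in T$ can have $\omega_j=u_j$, because $F_j$ would then return $\ell_j(b)$. So each $\omega_j$, $j\in T$, is produced by a point of $C_j(u_j)$ that is common to all $C_l(\omega_l)$. That point must be $b$. Hence $J=\{b\}$ and $\omega_T=\ell_T(b)$.

In regime $\rr$, draw $u_k=(r_k,S_k^{r_k},g_k)$, where $g_k$ is uniform on $G$ and all draws are independent. By \eqref{eq:inclusion}, the full system has the regular solution $(i_k,g'_k)_{k\in[K]}$ with probability
\begin{equation}\label{eq:word}
\alpha_\rr(i)/|G|^K\qquad\text{for each }i\in\cI,\ g'\in G^K .
\end{equation}
With the remaining probability, its solution is the auxiliary word $u$.

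\emph{Step 3: labeling the mediator spaces.} We use the following consequence of Lyapunov's convexity theorem \cite{Lyapunov}. Given finitely many finite atomless measures on one space and an integer $n$, there is a partition into $n$ measurable sets, each carrying the fraction $1/n$ of every measure.

Construct maps $\phi_k:\cM_k\to G$ successively, applying this result with $n=|G|$ to all the measures
\[
B\mapsto P_r\{M_k\in B,\ M\in I_i,\ \phi_j(M_j)=g_j\text{ for }j<k\}.
\]
Then
\begin{equation}\label{eq:equal}
P_r\{M\in I_i,\ \phi_k(M_k)=g_k\text{ for all }k\}=P_r(I_i)/|G|^K .
\end{equation}
For each auxiliary letter $u$ and each $j\in\cI_k$, reserve a point $m^*_{k,u,j}\in I_{k,j}$, taking all these points distinct. Give it the label $L_k(m^*_{k,u,j})=u$. Give every other $m_k\in I_{k,j}$ the label $L_k(m_k)=(j,\phi_k(m_k))$. By \eqref{eq:equal}, each regular label occupies a set of positive measure.

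\emph{Step 4: the structural equations.} The shock of mediator $k$ is $(u_k,V_k)$, where $V_k$ is independent sampling randomness. Given $m_{-k}$, the function $f_k$ forms the word with $\omega_j=L_j(m_j)$ for $j\ne k$ and $\omega_k=F_k(\omega_{-k},u_k)$. It returns a point with label $\omega_k$, chosen as follows.
\begin{itemize}
\item If all letters are regular, it draws from the conditional density of $M_k$ under $P_{r_k}$, given that $M$ has labels $\omega$ and that $M_j=m_j$ for $j<k$. These densities are uniformly bounded by (B1), so the rejection sampler of Appendix~\ref{app:valid} applies.
\item If all letters are auxiliary, the word displays a regime $\rr$. Normalize $\pi_\rr-\alpha_\rr$ to a probability vector on $\cI$. Draw $i_k$ from its conditional law given the cells of $m_1,\dots,m_{k-1}$, and return $m^*_{k,\omega_k,i_k}$.
\item In all other cases, or if a draw is undefined, it returns a fixed default point with label $\omega_k$.
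\end{itemize}
Assumption (A3) holds by construction. The labels of any solution of a subsystem must solve the corresponding finite subsystem, so Step 2 determines them. Given the labels, the equations are triangular. Their unique solution has the required labels. Thus (A2) holds for every value of the shocks.

In an observed regime, \eqref{eq:grid}, \eqref{eq:word} and \eqref{eq:equal} show that each regular word has its probability under $P_r$. Given the word, the sequential draws have the corresponding conditional law under $P_r$. The equilibrium law is therefore exactly $P_r$. In any regime, regular words contribute $\alpha_\rr(i)$ to $Q_\rr(I_i)$ and auxiliary words contribute $\pi_\rr(i)-\alpha_\rr(i)$. Only the masses at the reserved points depend on $\pi$, and they do so affinely.

Finally, choose a version of the law of $Y$ given $M=m$ and $R=r$ whose mean is $\mu_r(m)$ for every $m$. Generate $Y$ from it with an independent shock. Then (A1) holds and the law of $(M,Y)$ is reproduced.
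\end{proof}

\subsection{Sharpness claims}\label{app:sharp}

Say that $a\in\cA$ has \emph{slack} $\delta>0$ if every integral in \eqref{eq:C2} is at most $1-\delta$, apart from the two with $T=[K]$ and $\rr\in\{\mathbf 0,\mathbf 1\}$.

We will use geometric mixtures. If $a,b\in\cA$ and $0<t<1$, H\"older's inequality gives $a^{1-t}b^t\in\cA$, with positive slack if $b$ has positive slack. If $Q$ dominates $a$ and $Q'$ dominates $b$, the arithmetic--geometric mean inequality shows that $(1-t)Q+tQ'$ dominates $a^{1-t}b^t$. In particular, $\cD$ is convex.

\begin{lemma}\label{lem:slack}
Under (B1) and (B2), some $a^\circ\in\cA$ has positive slack.
\end{lemma}

\begin{proof}
For an ordering $\sigma$, let $a_k^{r,\sigma}$ be the conditional density under $P_r$ of $M_k$ given its predecessors. Let $a^\circ$ be the geometric mean of these $K!$ factorizations. Fix $T$, $\rr$ and $m_{-T}$. Each $q^\sigma=\prod_{k\in T}a_k^{r_k,\sigma}$ is a probability density in $m_T$. The integral \eqref{eq:C2} for $a^\circ$ is the integral of their geometric mean, so it is less than one unless they all agree.

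If $T\ne[K]$, choose linked indices $j\notin T$ and $k\in T$. An ordering that begins with $k$ gives $m_k$ the marginal density $p_{r_k}(m_k)$. One that begins with $j,k$ gives it the different density $p_{r_k}(m_k)c_{jk}^{r_k}(m_j,m_k)$.

If $T=[K]$ and $\rr$ is mixed, choose linked indices with $r_j=0$ and $r_k=1$. Orderings that begin with $j,k$ and with $k,j$ give this pair the densities $p_0(m_j)p_1(m_k)c_{jk}^1$ and $p_0(m_j)p_1(m_k)c_{jk}^0$, which differ.

All relevant integrals are thus less than one. They are continuous in $m_{-T}$, so compactness gives a uniform slack.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
\emph{Passing to a grid.} Let $a\in\cA$ have slack $\delta$, and take $\eta>0$ with $e^{K\eta}(1-\delta)\le1$. Choose product cells $I_i$ of positive measure and diameter at most $\eta$, on which $\log p_0$ and $\log p_1$ oscillate by at most $\eta$. Nearest-point cells of sufficiently fine finite nets will do.

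Each $\log a_k^r$ is integrable, because its positive part is integrable by \eqref{eq:C2} and $\sum_k\log a_k^r=\log p_r$ is bounded. Define
\[
\tilde\alpha_k^r(i)=\nu_k(I_{k,i_k})\exp\Big\{\frac1{\nu(I_i)}\int_{I_i}\log a_k^r\,d\nu\Big\}.
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\prod_{k\in T}\tilde\alpha_k^{r_k}(i)\le\frac1{\prod_{j\notin T}\nu_j(I_{j,i_j})}\int_{I_i}\prod_{k\in T}a_k^{r_k}\,d\nu .
\end{equation}
So the sums in \eqref{eq:grid} for $\tilde\alpha$ are at most $1-\delta$, apart from the two full sums in the observed regimes. Also, $\prod_k\tilde\alpha_k^r(i)\ge e^{-\eta}P_r(I_i)$.

For $k\ge2$, choose rational $\alpha_k^r(i)\in[e^{-\eta}\tilde\alpha_k^r(i),\tilde\alpha_k^r(i)]$. Put
\[
\alpha_1^r(i)=\frac{P_r(I_i)}{\prod_{k\ge2}\alpha_k^r(i)}\le e^{K\eta}\tilde\alpha_1^r(i).
\]
Then $\alpha$ satisfies \eqref{eq:grid}. The two exceptional sums equal one, and the others are at most $e^{K\eta}(1-\delta)$.

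Let $Q$ dominate $a$. By \eqref{eq:jensen}, $\alpha_\rr(i)\le e^{K\eta}Q_\rr(I_i)$. Since $\sum_i\alpha_\rr(i)\le1$, there is a probability vector $\pi_\rr$ between these two arrays, and it satisfies
\[
\sum_i|\pi_\rr(i)-Q_\rr(I_i)|\le2(e^{K\eta}-1).
\]
The families supplied by Proposition~\ref{prop:realize} therefore converge weakly to $Q$ as $\eta\to0$. Note that $\alpha$ does not depend on which dominating $Q$ was chosen.

\emph{Density.} Let $Q\in\cD$, and let $Q^\circ$ dominate $a^\circ$. Then $(1-t)Q+tQ^\circ$ dominates a factorization with positive slack, and it tends to $Q$ as $t\to0$. The preceding argument gives density.

\emph{Exact attainment.} Let $\lo<\theta^*<\up$. Some mixed regime has nonconstant $h_\rr$, since otherwise $\theta$ would be constant on $\cD$. Complete each $a^\circ_\rr\nu$ to a probability measure by an atom at a minimizer of $h_\rr$, and call the resulting family $Q^{\circ-}$. Define $Q^{\circ+}$ using maximizers. Positive slack gives $\theta(Q^{\circ-})<\theta(Q^{\circ+})$. Let $\theta^\circ$ be the midpoint of these values.

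Since $\cD$ is convex, for small $t>0$ there is $Q\in\cD$ with $(1-t)\theta(Q)+t\theta^\circ=\theta^*$. The two families $Q^\pm=(1-t)Q+tQ^{\circ\pm}$ dominate the same factorization, which has positive slack, and $\theta(Q^-)<\theta^*<\theta(Q^+)$. For small $\eta$ we obtain one array $\alpha$ and two choices $\pi^\pm$ whose models lie on opposite sides of $\theta^*$. By the affinity in Proposition~\ref{prop:realize}, a convex combination of $\pi^-$ and $\pi^+$ gives exactly $\theta^*$.
\end{proof}

\subsection{Inference claims}\label{app:inference}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
Let $\hat\cA$ and $\hat\cD$ be the sets defined with $\hat p$ in place of $p$. Then $\lo(\hat p,\hat h)=\inf_{Q\in\hat\cD}\sum_\rr\int\hat h_\rr\,dQ_\rr$. Part 1 follows from $\hat\cD\supseteq\cD$.

For part 2, let $\delta$ be the slack of $a^\circ$, and let $Q$ dominate $a\in\hat\cA$. Multiply $a_1^r$ by $p_r/\prod_ka_k^r\le e^\eta$, and call the result $a'$. Put $t=\eta/\delta$ and $a''=(a')^{1-t}(a^\circ)^t$. The products of $a''$ in the observed regimes equal $p_r$. By H\"older's inequality, its other integrals in \eqref{eq:C2} are at most $e^\eta(1-\delta)^t\le1$. Hence $a''\in\cA$. Since $a''_\rr\nu\le e^\eta Q_\rr+t\,a^\circ_\rr\nu$, substitution in \eqref{eq:program} gives
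\[
\lo\le\theta(Q)+(e^\eta-1+\eta/\delta)\sum_\rr(\sup h_\rr-\inf h_\rr).
\]
Also $\theta(Q)\le\sum_\rr\int\hat h_\rr\,dQ_\rr+2^K\eta$. Take the infimum over $Q$.

For part 3, replace each $\log a_k^r$ by its average on each cell. These logarithms are integrable, as in Appendix~\ref{app:sharp}. Averaging preserves \eqref{eq:C1} because $\hat p_r$ is constant on cells. By Jensen's inequality, it preserves \eqref{eq:C2} and does not increase the objective.
\end{proof}

\subsection{Comparison claims}\label{app:compare}

The following is a version of the cut-and-paste and Pythagorean inequalities for communication protocols \cite{BJKS}.

\begin{lemma}\label{lem:hell}
Let $p,p'$ be probability densities, and let $q,q'\ge0$ have integrals at most one, with $qq'=pp'$. Put $A=\int\sqrt{pp'}$. Then
\[
\int q\ge A^2,\qquad H(q,q')\le H(p,p'),\qquad H(p,q)^2\le2-2\int\sqrt{pq}\le2H(p,p')^2 .
\]
\end{lemma}

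\begin{proof}
The first two claims follow from $A=\int\sqrt{qq'}$ and $H(p,p')^2=2-2A$. For the third, the Cauchy--Schwarz inequality gives
\[
A^2=\Big(\int(pq)^{1/4}(p'q')^{1/4}\Big)^2\le\int\sqrt{pq}\int\sqrt{p'q'}\le\int\sqrt{pq},
\]
and $2-2A^2\le4(1-A)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Let $Q$ dominate $a\in\cA$. Since $a_\rr a_{\mathbf 1-\rr}=p_0p_1$, Lemma~\ref{lem:hell} bounds the squared Hellinger distance between $Q_\rr$ and $P_0$ by $2-2\int\sqrt{p_0a_\rr}\le2H(p_0,p_1)^2$. Total variation is at most Hellinger distance, which proves part 1.

For part 2, put
\[
\varpi_{rr'}=p_r(m_k)p_{r'}(m_{-k}),\qquad u_r=\frac{a_k^r}{p_r(m_k)},\qquad v_r=\frac{\prod_{j\ne k}a_j^r}{p_r(m_{-k})}.
\]
By \eqref{eq:C2}, $\varpi_{rr}u_r$ and $\varpi_{rr}v_r$ have integrals at most one. Their product is $\varpi_{rr}p_r$. By Lemma~\ref{lem:hell}, $1-\sqrt{u_r}$ and $1-\sqrt{v_r}$ have $L^2(\varpi_{rr}\nu)$ norm at most $\sqrt2\,\kappa_{k,r}$. Since $a_{\mathbf 1_k}=\varpi_{10}u_1v_0$, the total variation distance is at most
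\[
\int\varpi_{10}(1-u_1v_0)_+\,d\nu\le2\int\varpi_{10}\big(|1-\sqrt{u_1}|+|1-\sqrt{v_0}|\big)\,d\nu .
\]
Apply the Cauchy--Schwarz inequality and $\varpi_{10}\le\Lambda\min(\varpi_{00},\varpi_{11})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In this proof write $a_r$ for $a_1^r$ and $b_r$ for $a_2^r$. Put $q=a_1b_0$ and $q'=a_0b_1$. By Lemma~\ref{lem:hell}, $\int q\ge1-O(\eps^2)$. Hence, uniformly over $\cD$,
\begin{equation}\label{eq:rho}
\rho_1=\int\mu_0(q-p_0)\,d\nu+O(\eps^2).
\end{equation}

\emph{No value lies outside the stated range.} Take any admissible factorizations along a sequence $\eps\to0$, and write
\[
\sqrt{a_r}=1+\tfrac\eps2x_r,\quad \sqrt{b_r}=1+\tfrac\eps2y_r,\quad
\sqrt q=\sqrt{p_0}+\tfrac\eps2v,\quad \sqrt{q'}=\sqrt{p_0}+\tfrac\eps2v' .
\]
Apply Lemma~\ref{lem:hell} to $a_rb_r=1\cdot p_r$ and to $qq'=p_0p_1$. It shows that $x_r,y_r,v,v'$ are bounded in $L^2(\nu)$. Pass to weak limits along a subsequence, keeping the same names. The products $x_ry_{r'}$ are bounded in $L^1$, so the limits satisfy
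\[
x_r+y_r=s_r,\qquad v=x_1-x_0,\qquad v'=y_1-y_0=s-v .
\]
Before the limit, $a_r\ge1+\eps x_r$ and $b_r\ge1+\eps y_r$. Thus \eqref{eq:C2} gives $\int x_r\,d\nu_1\le0$ and $\int y_r\,d\nu_2\le0$, and these inequalities pass to the limit. There they are equalities, because $s_r$ has mean zero. Consequently $v=s^{(1)}+v^{(12)}$.

The inequality $H(q,q')\le H(p_0,p_1)$ and weak lower semicontinuity give $\|2v-s\|\le\|s\|$. By orthogonality, this says $\|2v^{(12)}-s^{(12)}\|\le\|s^{(12)}\|$. By \eqref{eq:rho},
\[
\frac{\rho_1}\eps\to\langle v,\mu_0\rangle=\langle s^{(1)},\mu_0^{(1)}\rangle+\tfrac12\langle s^{(12)},\mu_0^{(12)}\rangle+\tfrac12\langle2v^{(12)}-s^{(12)},\mu_0^{(12)}\rangle .
\]
The last term has absolute value at most $\frac12\|s^{(12)}\|\|\mu_0^{(12)}\|$.

\emph{Both ends are approached.} If $\mu_0^{(12)}=0$, either ordering suffices. Otherwise, let $\Pi$ be the orthogonal projection onto the span of
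\[
s^{(12)}/\|s^{(12)}\|\pm\mu_0^{(12)}/\|\mu_0^{(12)}\| ,
\]
which may be $\{0\}$. Then $(2\Pi-I)s^{(12)}=\pm\|s^{(12)}\|\,\mu_0^{(12)}/\|\mu_0^{(12)}\|$. Fix $0<t<1/2$ and put $\Pi_t=tI+(1-2t)\Pi$, so that $\Pi_t(I-\Pi_t)=t(1-t)I$. Define the continuous functions
\[
x_r=s_r^{(1)}+\Pi_ts_r^{(12)},\qquad y_r=s_r-x_r .
\]
They satisfy $\int x_r\,d\nu_1=\int y_r\,d\nu_2=0$ and $\langle x_r,y_{r'}\rangle=t(1-t)\langle s_r^{(12)},s_{r'}^{(12)}\rangle$. Put $A_r=\frac12\langle x_r,y_r\rangle>0$ and $z_r(m_1)=A_r-\int x_ry_r\,d\nu_2$. Set
\[
a_r=1+\eps x_r+\eps^2z_r,\qquad b_r=p_r/a_r=1+\eps y_r-\eps^2(z_r+x_ry_r)+O(\eps^3).
\]
Up to uniform errors of order $\eps^3$,
\[
\int a_r\,d\nu_1=\int b_r\,d\nu_2=1-\eps^2A_r,\qquad
\int q\,d\nu=\int q'\,d\nu=1-\tfrac12\eps^2t(1-t)\|s^{(12)}\|^2 .
\]
The factorization is therefore admissible for small $\eps$. By \eqref{eq:rho}, $\rho_1/\eps\to\langle s^{(1)}+\Pi_ts^{(12)},\mu_0\rangle$. Letting $t\downarrow0$ gives the two stated endpoints.
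\end{proof}

\end{document}
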